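# Limit Laws for the Extra Iterations of Blind Orthogonal Least Squares with Hybrid Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind orthogonal least squares (OLS) recovers a sparse spectrum without knowing its sparsity $K$. With the highly coherent hybrid measurement matrix, it has been observed to outperform OLS that is given $K$, since it may run for more than $K$ iterations. However, it has not been known how many more are needed. In this paper, we determine this number $F$ asymptotically, for positive spectra of length $N$ and $M\gg K\log N$ measurements. We prove that OLS reduces to a queue whose idle slots are the false selections, and that the queue becomes critical as the bias of the matrix grows. If $M\gg K^2\log N$, then $F$ has a geometric limit law for bounded bias. For strong bias, $F/K^{1/3}$ converges in law to the maximum of a Brownian motion minus a parabola. If $M\ll K^2\log N$, then $F$ diverges, and we find its leading term with the exact constant. Hence OLS stopped after $K$ iterations fails with subquadratically many measurements, and with any number of measurements when the bias diverges. A blind rule succeeds in all these regimes and stops after exactly $K+F$ iterations.

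## I. Introduction

Compressive spectrum sensing (CSS) locates the occupied parts of a wide band from few samples. Orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) do this by selecting one atom per iteration. Their classical stopping rules use the sparsity $K$ or the noise level, which a receiver seldom knows.

Blind rules use neither. Building on a rule for OMP [2], Lu, Xu, Wang and Tian [1] proposed a blind OLS algorithm and tuned it to run somewhat beyond $K$ iterations. They tested it on positive, nearly flat spectra with the hybrid matrix of Soussen *et al.* [3]. Each column of this matrix is a Gaussian vector plus a random multiple of the all-ones vector. The blind algorithm outperformed OLS stopped at the true $K$, whose performance collapsed as $K$ grew. This raises a question: *how many extra iterations does OLS need on this matrix?*

Existing results do not determine this number. For Gaussian matrices, $O(K\log N)$ measurements suffice for recovery in exactly $K$ iterations [4], [5], [6], and Su [7] located the first false selection when measurements are fewer. Results that allow false selections give upper bounds under restricted isometry or sparse eigenvalue conditions [8], [9], [10], which fail or deteriorate as the bias grows. Chen *et al.* [11] identify from the data the first iteration that covers the support, assuming sparse eigenvalues bounded below and $O(\sqrt{M/\log N})$ iterations. For hybrid matrices, [3] and [12] study success after some correct atoms have been chosen. An example in [13] shows that unequal factor loadings can make the first choice wrong. To our knowledge, neither the order nor the distribution of the number of extra iterations is known.

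To fill this gap, this paper derives limit laws for that number, denoted by $F$. Let $T$ be the bias, $\beta$ the second moment of the unit-mean amplitudes, and $B$ a standard Brownian motion. Put
$$\kappa=\frac{2K^2\log(N/K)}{M},\qquad \Lambda=\Big(\frac{K}{1+\kappa}\Big)^{1/3}.$$
Table I lists the main cases.

**Table I. The number of extra iterations.**

| Bias | $\kappa\to0$ | $\kappa\to\infty$ |
|---|---|---|
| $T$ bounded | explicit geometric law | $F\sim\frac14\kappa\sqrt{1+T^2}$ |
| $1\ll T\ll\Lambda$ | $F/T\Rightarrow$ exponential of mean $\frac12$ | $F\sim\frac14\kappa T$ |
| $T\gg\Lambda$ | $F/K^{1/3}\Rightarrow\max_{v\ge0}\{B(v)-2\beta v^2\}$ | $F\sim\frac34\big(K\kappa^2/(2\beta)\big)^{1/3}$ |

Our proofs use the decoupling idea of Tropp and Gilbert [4] and the Brownian representation of residual correlations of Fletcher and Rangan [5]. To follow the algorithm after it has made errors, we add a leave-two-out argument for the support atoms.

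Section II gives the model. Section III states the limit laws and the blind stopping result. Section IV evaluates the laws, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notations

$\mathbf P_S^\perp$ is the projection onto the orthogonal complement of the columns indexed by $S$. The norm is Euclidean, and $u_+=\max\{u,0\}$. Limits are taken as $K\to\infty$. The symbol $\Rightarrow$ denotes convergence in law, and $X\sim Y$ means $X/Y\to1$ in probability.

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Estimates of random quantities are meant in probability. That is, for every $\zeta_0>0$ they hold with probability at least $1-\zeta_0-o(1)$, simultaneously for all steps and indices concerned. Constants may depend on $\zeta_0$ and on the constants of the model.

### B. System Model

The measurements are
$$\mathbf y=\mathbf D\mathbf x+\boldsymbol\epsilon\in\mathbb R^M,\qquad \mathbf D_i=\frac{\mathbf n_i+c_i\mathbf 1}{\|\mathbf n_i+c_i\mathbf 1\|},\quad 1\le i\le N.$$
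Here $\mathbf n_i$ is standard Gaussian, $c_i$ is uniform on $[0,T]$, and $\boldsymbol\epsilon$ is centered Gaussian with covariance $\sigma^2\mathbf I$. The support $\Omega$ of $\mathbf x$ is a fixed set of size $K$. Atoms in $\Omega$ are *true* and the others are *false*. The nonzero entries are copies of a variable $x\in[1/2,2]$ with a fixed law, $\mathbb Ex=1$ and $\mathbb Ex^2=\beta$. All these variables are independent. Throughout, for a fixed $\nu>0$, we assume
$$N\ge K^{1+\nu},\qquad K\log N=o(M),\qquad T\ge3,\qquad M\sigma^2T^2=O(1).\tag{1}$$
The bias may grow arbitrarily fast. The last condition allows $\sigma=0$. For bounded $T$, it allows any fixed value of the quantity $\mathrm{SNR}_{\min}$ of [1].

At step $l=0,1,\dots$, OLS holds a set $S$ of $l$ atoms and the residual $\mathbf r=\mathbf r^l=\mathbf P_S^\perp\mathbf y$. It adds the atom $i\notin S$ with the largest score
$$\psi_i=|\mathbf D_i^\top\mathbf r|\,/\,\|\mathbf P_S^\perp\mathbf D_i\|,$$
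breaking ties by index. The denominator is the *mapping factor* of [1]. Write $\psi=\max_i\psi_i$, $R=\Omega\setminus S$ and $f=|S\setminus\Omega|$.

Let $F$ be the value of $f$ when $R$ first becomes empty, with $F=\infty$ if it never does. Thus OLS covers the support after $K+F$ iterations, and $K$-step OLS finds it exactly when $F=0$. Only steps $l\le2K$ will be needed.

Besides $\kappa$ and $\Lambda$, we use
$$\theta=\sqrt{2\log(N/K)/M},\quad \delta=\theta\sqrt K,\quad \delta_l=\theta\sqrt{l+1},\quad \chi_l=K\delta_l=\sqrt{\kappa(l+1)},$$
$$\rho=\sqrt{1+T^2},\quad \lambda=1+1/\rho,\quad m=\min\{T,\Lambda\},\quad \Phi=(1+\kappa)m,\quad L=\Phi m.$$
By (1), $\delta\to0$, $\Lambda\to\infty$ and $L=o(K)$. Also,
$$L/T=\Phi\,m/T,\qquad L^2/K=\Phi\,(m/\Lambda)^3,\qquad \sqrt{(1+\kappa)L}=\Phi.\tag{2}$$
Passing to subsequences, we assume in the proofs that $T$ converges in $[3,\infty]$. Constants may depend on a finite limit.

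## III. Extra Iterations and Blind Stopping

In this section, we first reduce the selection rule to a scalar comparison and obtain the law of $F$ from it. We then show that a blind rule stops at iteration $K+F$.

### A. Selection Rule and Limit Laws for OLS

Let $\mathbf e=\mathbf 1/\sqrt M$, and let $\mathbf n_i^\perp$ be the component of $\mathbf n_i$ orthogonal to $\mathbf e$. Define
$$\mathbf w_i=\frac{\mathbf n_i^\perp}{\|\mathbf n_i^\perp\|},\qquad \tau_i=\frac{c_i\sqrt M+\mathbf e^\top\mathbf n_i}{\|\mathbf n_i^\perp\|},\qquad \mathbf a_i=\mathbf w_i+\tau_i\mathbf e.$$
Then $\mathbf D_i=\mathbf a_i/\sqrt{1+\tau_i^2}$ and
$$\mathbf y=\sum_{i\in\Omega}\alpha_i\mathbf a_i+\alpha_0\mathbf w_0+\epsilon_0\mathbf e,\qquad \alpha_i=\frac{x_i}{\sqrt{1+\tau_i^2}},$$
where the last two terms are the noise and $\alpha_0\ge0$. The vectors $\mathbf w_0,\dots,\mathbf w_N$ are independent and uniform on the unit sphere of $\mathbf e^\perp$. They are independent of the $\sigma$-field $\mathcal F$ generated by $c_i,\tau_i,x_i,\alpha_0,\epsilon_0$.

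Put $\bar\alpha_i=x_i/\sqrt{1+c_i^2}$. The state of the algorithm is described by
$$V=\|\mathbf P_S^\perp\mathbf e\|^{-2},\quad n=V/T^2,\quad t=\mathbf e^\top\mathbf r,\quad u_i=\mathbf w_i^\top\mathbf r,\quad b=\sum_{i\in R}\bar\alpha_ic_i.$$
Along the run, $n$ is nondecreasing, while $b$ and $\|\mathbf r\|$ are nonincreasing. The initial value of $b$ has mean $b_0=K(\rho-1)/T\asymp K$. The *key* of a true atom is
$$s_i=\frac{b_0(T-c_i)}{T^2\bar\alpha_i}.$$

The first lemma controls the correlations $u_i$, even after false selections. For an unselected false atom $j$, let $X_j=|u_j|/(\theta\|\mathbf r\|)$. For $i,j\in R$, let
$$Z_{ij}=\frac{|u_i/\alpha_i-u_j/\alpha_j|}{\rho\theta\|\mathbf r\|},\qquad Z_i=\frac1K\sum_{j\in R}Z_{ij}.$$
A step is *in range* if $1\le T\|\mathbf r\|\le K^2$. A star denotes the maximum of a quantity over the in-range steps at which it is defined.

**Lemma 1.** There are $\nu'>0$ and a sequence $\xi\to0$ with the following properties.

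(a) $Z_{ij}\lesssim1$. Unselected false atoms satisfy $|u_j|\le(2-\nu')\sqrt{\log N/M}\,\|\mathbf r\|$, so $X_j\lesssim1$.

(b) At each step, some unselected false atom has $c_j\ge T(1-\xi(f+1)/K)$ and $u_j\ge(1-\xi)\theta\|\mathbf r-t\mathbf e\|$.

(c) $\mathrm P\{X_j^*>1+\xi\mid\mathcal F\}=o(K/N)$, uniformly over false atoms $j$.

(d) Suppose $\Phi\to\infty$. If $J\subseteq\Omega$ is $\mathcal F$-measurable and $|J|\lesssim\Phi$, then $\sum_{i\in J}Z_i^*=o(\Phi)$. Given $O(K^{1/3})$ such sets, $\sum_{i\in J\cap R}Z_i=o(\Phi)$ uniformly over the sets and the in-range steps.

*Proof:* See Appendix A. ∎

Call a step *regular* if $R\ne\emptyset$ and either $l\ge1$ or $T$ is bounded. The next lemma evaluates the mapping factor and bounds the residual.

**Lemma 2.** At every step,
$$V=(1+O(\delta_l))\Big(1+\sum_{j\in S}c_j^2\Big).\tag{3}$$
While $R\neq\emptyset$, we have $\psi\gtrsim\|\mathbf r\|/\sqrt K$. At regular steps, $1\lesssim n\lesssim l+1$ and, for $i\notin S$,
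$$\|\mathbf P_S^\perp\mathbf a_i\|=\sqrt{1+c_i^2/V}+O(\delta_l^2+\delta_l/\sqrt n),\qquad \|\mathbf r\|\lesssim\frac{K}{T\sqrt{l+1}}.\tag{4}$$
There is a constant $k_0>0$ such that no false atom is selected while $0<|R|<k_0K$. Regular steps with $|R|\ge k_0K$, called *early*, are in range and satisfy
$$tV=(1+O(\delta_l))\,b\asymp K.\tag{5}$$

*Proof:* See Appendix B. ∎

**Lemma 3.** At an early step, define $\Delta=\rho n\theta\|\mathbf r\|$, $\gamma_i=1/(\rho\bar\alpha_i)\le2$ and
$$E_i=C\chi_l\big(Z_i+\xi+\sqrt{(l+1)/K}+n^{-1/2}\big)+C\xi(f+1).$$
Then $\Delta\lesssim\sqrt{\kappa n}\lesssim\chi_l$. If a true atom $i$ is selected, then
$$s_i\,b/b_0\le n+1-\gamma_i\Delta+E_i.\tag{6}$$
If a false atom $j$ is selected, then
$$s_i\,b/b_0\ge n+c_i^2/T^2-X_j\gamma_i\Delta-E_i\quad\text{for all }i\in R,\tag{7}$$
$$1-c_j/T\lesssim\delta_l+\xi(f+1)/K.\tag{8}$$

*Proof:* See Appendix C. ∎

*Remark 1:* Lemma 3 describes a queue with clock $n$. A true atom becomes eligible when the clock passes its key, after a delay $\gamma_i\Delta$ caused by spurious correlations. If no true atom is eligible, OLS takes a false atom with $c_j\approx T$, which advances the clock by one. Keys initially arrive at rate $\lambda=1+1/\sqrt{1+T^2}$, whatever the amplitude law. The queue therefore becomes critical as $T\to\infty$.

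**Theorem 1.** Under (1), $F\lesssim\Phi=o(K)$. All false selections made before the support is covered occur within the first $O(L)$ steps.

*Proof:* See Appendix D. ∎

**Theorem 2.** Suppose $T$ is bounded.

(a) If $\kappa\to0$, then for every integer $k\ge1$,
$$\mathrm P\{F\ge k\}=\eta^{\,k+1/T^2}+o(1),$$
where $\eta$ is the root in $(0,1)$ of $\eta=e^{-\lambda(1-\eta)}$.

(b) If $\kappa\to\infty$, then
$$F\sim\frac{\rho\kappa}{4}=\sqrt{1+T^2}\;\frac{K^2\log(N/K)}{2M}.$$

*Proof:* See Appendices E and F. ∎

**Theorem 3.** Suppose $T\to\infty$, $\kappa/(1+\kappa)\to p$, $m/T\to d_1$ and $(m/\Lambda)^3\to d_2$, so that $\max\{d_1,d_2\}=1$. Then
$$\frac F\Phi\Rightarrow\max_{v\ge0}\Big\{\sqrt{1-p}\,B(v)+\sqrt{pv(1+\Gamma(v))}-H(v)\Big\},\tag{9}$$
where
$$H(v)=\beta d_2v^2+\mathbb E\max\{d_2x^2v^2,\ d_1xv\},\qquad \Gamma(v)=\mathbb E\big[x\,g(xvd_2/d_1)\big].$$
Here $g(w)=w\arcsin(\min\{1,1/w\})$, with $g(0)=0$ and $g(\infty)=1$. The expression in (9) is zero at $v=0$.

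*Proof:* See Appendix F. ∎

If $T\ll\Lambda$, then $H(v)=v$ and $\Gamma=0$. If $T\gg\Lambda$, then $H(v)=2\beta v^2$ and $\Gamma=1$. Taking $p=0$ and $p=1$ gives the last two rows of Table I.

*Remark 2:* The limit in (9) is almost surely positive, because $H(v)=O(v)$ near zero. Passing to subsequences, $F$ has exact order $\Phi$ whenever $\Phi\to\infty$. In particular, the success probability of $K$-step OLS tends to zero if $M=o(K^2\log N)$ or if $T\to\infty$, even without noise.

### B. Blind OLS Algorithm

Algorithm 1 divides each correlation in the statistic of [1] by its mapping factor. This amounts to thresholding the relative decrease of the residual, an idea also used in [10] and [14].

> **Algorithm 1: Blind OLS**
>
> **Input:** $\mathbf D$ and $\mathbf y$.
> 1. Set $S=\emptyset$, $\mathbf r=\mathbf y$ and $\mathcal Q=2\sqrt{\log N/M}$.
> 2. While $\max_{i\notin S}\psi_i>\mathcal Q\|\mathbf r\|$, add the maximizer to $S$ and set $\mathbf r=\mathbf P_S^\perp\mathbf y$.
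> 3. Return $S$ and the least squares estimate on $S$.

**Theorem 4.** Under (1), with probability tending to one, Algorithm 1 stops after exactly $K+F$ iterations, with $\Omega\subseteq S$. If also $T^2K\log N=o(M)$, the same holds for the rule of [1] with this threshold, which stops when $\|\mathbf D^\top\mathbf r\|_\infty\le\mathcal Q\|\mathbf r\|$.

*Proof:* See Appendix G. ∎

Theorems 2 and 3 therefore give the law of the blind stopping time. No stopping rule that covers the support can stop earlier.

## IV. Numerical Evaluation

This section evaluates the limit laws. The values are not Monte Carlo estimates.

**Table II. The limit law of Theorem 2(a).**

| $T$ | $\eta$ | Success probability of $K$-step OLS | Mean | Extra iterations for 95% success |
|---|---|---|---|---|
| 3 | 0.561 | 0.473 | 1.20 | 5 |
| 10 | 0.825 | 0.177 | 4.69 | 15 |
| 100 | 0.980 | 0.020 | 49.7 | 150 |

The experiments of [1] use $T=10$. At this bias, the success probability of $K$-step OLS tends to about $0.177$ even with abundant measurements and no noise, while that of the blind algorithm tends to one. This agrees qualitatively with [1]. The sparsities $K=8$ and $12$ used there are too small for a quantitative comparison.

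For $\kappa\to0$ and $T\gg K^{1/3}$, the limit of $F/K^{1/3}$ has the law of $(4\beta)^{-1/3}\max_{v\ge0}\{B(v)-v^2/2\}$. This last maximum has a distribution expressed through Airy functions, and its mean is $0.6955\ldots$ [15]. The limit therefore has mean about $0.438\,\beta^{-1/3}$.

## V. Conclusion

This work asked how far beyond $K$ iterations OLS must run with a hybrid measurement matrix. For positive spectra, the answer is the idle time of a queue. It is geometric for bounded bias and of order $K^{1/3}$ for strong bias when measurements are abundant, and it has a deterministic leading term when they are scarce. A blind rule stops at exactly the required iteration. For bounded $T$ and $\kappa$ of order one, we have proved only that $F$ is bounded in probability. Amplitudes of both signs are not covered.

## Appendix A: Proof of Lemma 1

Since $\log N\lesssim\log(N/K)$, Gaussian and chi-square tail bounds give
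$$|\tau_i-c_i|\lesssim\theta(1+c_i),\quad \alpha_i=(1+O(\theta))\bar\alpha_i\gtrsim1/T\ \ (i\in\Omega),\quad \alpha_0\lesssim1/T,\quad |\epsilon_0|\lesssim\theta\alpha_0.\tag{10}$$
We condition on $\mathcal F$. If some columns are deleted while $\mathbf y$ is kept, the *reduced run* has the same residuals as the real run until a deleted atom is selected.

*Two tail bounds.* Fix the residuals $\mathbf r^0,\dots,\mathbf r^{2K}$ of a run. Let $\mathbf w$ be uniform on the unit sphere of a subspace of codimension at most two. The spherical cap bound gives
$$\mathrm P\{\exists l:|\mathbf w^\top\mathbf r^l|>u\|\mathbf r^l\|\}\le(4K+2)e^{-(M-2)u^2/2}.\tag{11}$$
For fixed $0<a\le2$, we also have
$$\mathrm P\{\exists l\text{ in range}:|\mathbf w^\top\mathbf r^l|>a\theta\|\mathbf r^l\|\}\le(N/K)^{-a^2+o(1)}.\tag{12}$$

To prove (12), let $\mathbf g$ be standard Gaussian. Since $(\mathbf r^l)^\top\mathbf r^k=\|\mathbf r^k\|^2$ for $k\ge l$, the variables $\mathbf g^\top\mathbf r^l$ are distributed as a Brownian motion at times $\|\mathbf r^l\|^2$, as in [5]. For $z\ge1$, cover the in-range times by $O(z^2\log K)$ intervals with endpoint ratio $1+z^{-2}$. By the reflection principle, some in-range $l$ has $|\mathbf g^\top\mathbf r^l|>z\|\mathbf r^l\|$ with probability $O(z^2e^{-z^2/2}\log K)$.

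The projection $\mathbf g'$ of $\mathbf g$ onto the subspace is the average of $\mathbf g$ and its reflection, so it obeys twice this bound. Finally, take $\mathbf w=\mathbf g'/\|\mathbf g'\|$. We have $\|\mathbf g'\|=(1+O(\theta))\sqrt M$ except with probability $N^{-5}$, which proves (12).

*False atoms.* The run without a false atom $j$ is independent of $\mathbf w_j$. As $K\le N^{1/(1+\nu)}$, (11) and a union bound give the claim about $u_j$ in (a). Bound (12) gives (c) for each fixed $\xi\in(0,1]$.

For (b), sort the false atoms by decreasing $c_j$ and form $2K+1$ consecutive groups of size $\lceil N/(K\log K)\rceil$. By Chernoff's bound, the first $k$ groups have $1-c_j/T\lesssim k/(K\log K)$, for all $k$. At any step, one of the first $f+1$ groups is untouched.

The run without a given group is independent of that group's vectors. At a given step of this run, each member satisfies the inequality for $u_j$ independently, with probability at least $(N/K)^{-(1-\xi)^2-o(1)}$. For fixed $\xi\in(0,1)$, all members fail with probability at most $\exp(-K^{1/C})$. A union bound over $O(K^2)$ groups and steps proves (b). Letting $\xi\to0$ slowly enough preserves (b) and (c).

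*True atoms.* For distinct $i,j\in\Omega$, put
$$\mathbf v=\alpha_i\mathbf w_i+\alpha_j\mathbf w_j,\qquad \mathbf d=\alpha_j\mathbf w_i-\alpha_i\mathbf w_j.$$
The run without $i$ and $j$ depends on $(\mathbf w_i,\mathbf w_j)$ only through $\mathbf v$. Let $\mathbf w_{ij}$ be the direction of the component of $\mathbf d$ orthogonal to $\mathbf v$. By rotation invariance, given $\mathbf v$, it is uniform on the unit sphere of $\{\mathbf e,\mathbf v\}^\perp$.

We have $\|\mathbf d\|\le\alpha_i+\alpha_j$ and $\mathbf d^\top\mathbf v=(\alpha_j^2-\alpha_i^2)\mathbf w_i^\top\mathbf w_j$. Also, $\|\mathbf v\|\ge(\alpha_i+\alpha_j)/2$ when $|\mathbf w_i^\top\mathbf w_j|\le1/2$. With (10), these facts give
$$\theta Z_{ij}=\frac{|\mathbf d^\top\mathbf r|}{\rho\alpha_i\alpha_j\|\mathbf r\|}\lesssim|\mathbf w_i^\top\mathbf w_j|+\frac{|\mathbf w_{ij}^\top\mathbf r|}{\|\mathbf r\|}.$$
The cap bound, (11) and a union bound over pairs complete the proof of (a).

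Now delete $k$ disjoint pairs at once. Their sums $\mathbf v$ are independent and determine their inner products $\mathbf w_i^\top\mathbf w_j$. Given these sums and the other atoms, the directions $\mathbf w_{ij}$ are independent. By the cap bound and (12), for each $\zeta>0$ there is $\zeta'>0$ such that, for fixed $k$ and large $K$,
$$\mathrm P\{\text{all $k$ pairs have }Z_{ij}>\zeta\text{ at a common in-range step}\}\le K^{-k\zeta'}.\tag{13}$$
The case $k=1$, part (a) and Markov's inequality give the first claim in (d).

For the second claim, fix $\zeta_1>0$ and suppose $\sum_{i\in J\cap R}Z_i>\zeta_1\Phi$ at an in-range step. By (a), for small $\zeta$, at least $K\Phi/C$ pairs in $J\times\Omega$ have $Z_{ij}>\zeta$ at that step. Each pair meets $O(K)$ others, and $\Phi\to\infty$. These pairs therefore form at least $(K\Phi/2C)^k$ ordered $k$-tuples of disjoint pairs. By (13) and Markov's inequality, this has probability $O(K^{-k\zeta'})$. Choose $k>1/\zeta'$ and sum over the sets $J$. ∎

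## Appendix B: Proof of Lemma 2

*Counting bounds.* For $K$ independent uniform variables $U_i$ on $[0,1]$ and $C>1$, Daniels' identity [16] states that $\mathrm P\{\#\{i:U_i\le u\}\le CKu\text{ for all }u\}=1-1/C$. Note that
$$s_i\le h\quad\text{implies}\quad\min\{c_i,T-c_i\}\le4hT/b_0.\tag{14}$$
Hence, for all $u,h>0$,
$$\#\{i\in\Omega:c_i\le u\}\lesssim Ku/T,\qquad \#\{i\in\Omega:s_i\le h\}\lesssim h.\tag{15}$$
In particular, $\#\{i\in\Omega:\alpha_i\ge u\}\lesssim K/(Tu)$, and so
$$\sum_{i\in\Omega}\min\{\alpha_i,u\}^2\lesssim Ku/T,\qquad \|\boldsymbol\alpha_\Omega\|\lesssim K/T.\tag{16}$$

*Near isometry.* Let $\mathbf W=[\mathbf w_0,\dots,\mathbf w_N]$. Consider the subspaces of $\mathbb R^{N+1}$ spanned by $(\alpha_i)_{i\in\Omega}$, $(1/\alpha_i)_{i\in\Omega}$ and $k$ coordinate vectors, where $1\le k\le4K$. For $\mathbf p,\mathbf p'$ in any one of them,
$$|(\mathbf W\mathbf p)^\top\mathbf W\mathbf p'-\mathbf p^\top\mathbf p'|\lesssim\theta\sqrt k\,\|\mathbf p\|\|\mathbf p'\|.\tag{17}$$
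Indeed, for a fixed unit vector $\mathbf p$, the function $\|\mathbf W\mathbf p\|$ is 1-Lipschitz on a product of spheres and has second moment one. Concentration on such products [17] gives $\mathrm P\{|\|\mathbf W\mathbf p\|-1|>u\}\le Ce^{-Mu^2/C}$. A union bound over $1/4$-nets of size $9^{k+2}$ in at most $(N+1)^k$ subspaces gives (17).

*Projection formulas.* Let $\boldsymbol\Pi$ project onto the orthogonal complement of $\mathbf e$ and the columns of $\mathbf W_S$. Put
$$\mathbf q=\mathbf W_S(\mathbf W_S^\top\mathbf W_S)^{-1}\boldsymbol\tau_S,\qquad \mathbf z=\sum_{i\in R\cup\{0\}}\alpha_i\mathbf w_i,\qquad A=\|\boldsymbol\alpha_R\|.$$
The vector $\mathbf e-\mathbf q$ is orthogonal to every $\mathbf a_j$ with $j\in S$. Therefore $V=1+\|\mathbf q\|^2$ and $\mathbf P_S^\perp=\boldsymbol\Pi+(\mathbf e-\mathbf q)(\mathbf e-\mathbf q)^\top/V$. It follows that
$$\mathbf r=\boldsymbol\Pi\mathbf z+t(\mathbf e-\mathbf q),\qquad tV=\sum_{i\in R}\alpha_i\tau_i+\epsilon_0-\mathbf q^\top\mathbf z,\tag{18}$$
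$$\|\mathbf P_S^\perp\mathbf a_i\|^2=\|\boldsymbol\Pi\mathbf w_i\|^2+(\tau_i-\mathbf q^\top\mathbf w_i)^2/V.\tag{19}$$
Now (10) and (17) give (3). For $i\notin S$, they give $\|\boldsymbol\Pi\mathbf w_i\|^2=1-O(\delta_l^2)$ and $|\mathbf q^\top\mathbf w_i|\lesssim\delta_l\sqrt V$. They also give
$$\|\mathbf r\|^2=(1+O(\delta_l))(A^2+\alpha_0^2)+t^2V.\tag{20}$$
If $R\ne\emptyset$, then $\alpha_0\lesssim A$ and
$$tV=b+O(\theta|R|+\delta_l\sqrt V A).\tag{21}$$
By (18), $\mathbf r-t\mathbf e=\mathbf W\mathbf p$, where $\mathbf p$ is supported on $\Omega\cup S\cup\{0\}$ and equals $\boldsymbol\alpha$ on $R$. Hence (17) yields
$$\|\mathbf u_R-\boldsymbol\alpha_R\|\lesssim\delta\|\mathbf r\|,\qquad \Big|\sum_{j\in R}(u_j/\alpha_j-1)\Big|\lesssim\delta_lT\sqrt K\|\mathbf r\|.\tag{22}$$

*Step zero.* Here $t\asymp\|\mathbf r\|\asymp K$. By (16) and (17), $|u_i-\alpha_i|\lesssim\theta K/T$, where $\alpha_i=0$ for false atoms. With $\varsigma_i=(1+\tau_i^2)^{-1/2}$, we get
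$$\psi_i/t\le1-\varsigma_i^2/2+C\varsigma_i^2/K+C\theta\varsigma_i/T.$$
A false atom with $c_j\ge T/2$ has $\psi_j/t\ge1-C/T^2$ and $\psi_j\gtrsim\|\mathbf r\|$. The selected atom therefore has $\varsigma_i\lesssim1/T$. Thus $n\gtrsim1$ at all regular steps, and (3) gives $n\lesssim l+1$. The first part of (4) follows from (19). In particular, $\psi_i\asymp|u_i+\tau_it|$ at regular steps.

*The residual.* At a regular step, put $\psi'=\psi+\theta\|\mathbf r\|$. An unselected false atom with $c_j\ge T/2$, together with Lemma 1(a), shows that $T|t|\lesssim\psi'$. Hence $|u_i|\lesssim\psi'$ on $R$, and (22) gives
$$A^2\lesssim\sum_{i\in R}\min\{\alpha_i,\psi'\}^2+\delta^2\|\mathbf r\|^2.\tag{23}$$
By (20), $\|\mathbf r\|\lesssim\psi'\sqrt K$. Since $\delta\to0$, this implies $\psi'\le2\psi$ and $\psi\gtrsim\|\mathbf r\|/\sqrt K$.

Next, (21) gives $t^2V\lesssim\psi K/T+\delta\|\mathbf r\|^2$. With (16), (20) and (23), we obtain $\|\mathbf r\|^2\lesssim\psi K/T$. As $\psi\le\|\mathbf r\|$, this gives $\|\mathbf r\|\lesssim K/T$. As $\|\mathbf r^{l+1}\|^2=\|\mathbf r^l\|^2-\psi^2$, it also gives
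$$\|\mathbf r^{l+1}\|^{-2}-\|\mathbf r^l\|^{-2}\gtrsim T^2/K^2.$$
Summation proves the second part of (4).

*Late and early steps.* If $0<|R|\le K/2$, then $V\gtrsim KT^2$ by (3) and (15). Since $A\gtrsim\sqrt{|R|}/T$, (20) and (21) give $\|\mathbf r\|\lesssim A$ and $T|t|\lesssim A/\sqrt K$. All false scores are then $O(A/\sqrt K)$. By (22), some $i\in R$ has $|u_i|\ge A/(2\sqrt{|R|})$. This atom beats every false atom if $|R|<k_0K$ and $k_0$ is small.

At an early step, (15) gives $b\asymp K$. Then (5) follows from (21) and (4), because $\sqrt VA\lesssim K$. Finally, $\sqrt K\lesssim TA\lesssim T\|\mathbf r\|\lesssim K$, so the step is in range. ∎

## Appendix C: Proof of Lemma 3

By Lemma 2, $\Delta\lesssim\sqrt{\kappa n}$, $Tt\asymp K/(Tn)$ and $\theta\|\mathbf r\|\lesssim\delta_lTt$. Put $\omega=Tt(\delta_l^2+\delta_l/\sqrt n)$. By (4), (10) and Lemma 1(a), every unselected false atom satisfies
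$$\psi_j=\frac{|u_j+c_jt|}{\sqrt{1+c_j^2/V}}+O(\omega)\le\frac{Tt}{\sqrt{1+1/n}}+X_j\theta\|\mathbf r\|+O(\omega).\tag{24}$$
Since $\|\mathbf r-t\mathbf e\|^2\ge(1-1/V)\|\mathbf r\|^2$, the atom $j_0$ of Lemma 1(b) satisfies
$$\psi_{j_0}\ge\frac{Tt(1-\xi(f+1)/K)+(1-\xi)(1-1/V)\theta\|\mathbf r\|}{\sqrt{1+1/n}}-O(\omega).\tag{25}$$
The derivative of $c\mapsto c/\sqrt{1+c^2/V}$ is bounded below on $[0,T]$. Thus $\psi_j\ge\psi_{j_0}$ and the equality in (24) imply (8).

For $i\in R$, direct calculation gives
$$T\sqrt{\frac{V+c_i^2}{V+T^2}}-c_i=\frac{V(T-c_i)}{T^2n_i},\qquad n_i=\frac{\sqrt{V+T^2}}{T^2}\cdot\frac{T\sqrt{V+c_i^2}+c_i\sqrt{V+T^2}}{T+c_i}.\tag{26}$$
The last factor is a weighted average, so $n+c_i^2/T^2\le n_i\le n+1$. Averaging $u_i/\alpha_i-u_j/\alpha_j$ over $j\in R$, and using (10) and (22), we find
$$n_iu_i/\bar\alpha_i=n_i+O\big(\chi_l(Z_i+\sqrt{(l+1)/K})\big).\tag{27}$$

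If $i$ is selected, then $|u_i|\ge\psi_{j_0}\|\mathbf P_S^\perp\mathbf a_i\|-|\tau_i|t$. If a false atom $j$ is selected, then $u_i\le\psi_j\|\mathbf P_S^\perp\mathbf a_i\|-\tau_it$. Insert (25) or (24), respectively, use (4), and multiply by $n_i/\bar\alpha_i\lesssim nT$. The left side is given by (27). On the right side:

- the main terms in $t$ become $s_itV/b_0$, by (26);
- the term in $\theta\|\mathbf r\|$ becomes $\gamma_i\Delta(1+O(\xi+1/n))$, with the factor $X_j$ in the second case;
- the other terms are $O(\chi_l(\delta_l+n^{-1/2})+\xi(f+1))$.

Finally, multiply by $b/(tV)=1+O(\delta_l)$. The resulting errors are absorbed in $E_i$, since $\delta_l\le\sqrt{(l+1)/K}$ and $n\delta_l\lesssim\chi_l(l+1)/K$. This proves (6) and (7). ∎

## Appendix D: Proof of Theorem 1

The proof has three parts: 1) bounding $f$ by a function of the keys; 2) showing that this function has negative drift; 3) controlling its fluctuations.

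1\) Consider an early step. By (8), false atoms selected at regular steps have $c_j=T(1-o(1))$, so (3) gives $f\lesssim n$. By (6), true atoms selected at earlier regular steps have keys $O(n+\chi_l)$. Counting them by (15) gives $l+1\lesssim n+\chi_l$, and hence
$$l+1\lesssim n+\kappa.\tag{28}$$
Define
$$\mathcal N(h)=\sum_{i\in\Omega}\frac{c_i^2}{T^2}\mathbf 1\{s_i<h\},\qquad \mathcal B(h)=\sum_{i\in\Omega}\bar\alpha_ic_i\mathbf 1\{s_i\ge h\}.$$
Suppose a false atom is selected, and let $h=\min_{i\in R}s_i\lesssim K$. By (7), $n\lesssim h+\chi_l$, so (28) gives $l+1\lesssim h+\kappa$. All true atoms with keys below $h$ have been selected. Therefore $b\le\mathcal B(h)$, and (3) gives $n\ge\mathcal N(h)+(1-o(1))f-C(\chi_l+1)$. With (7), this yields
$$f/2\le h\mathcal B(h)/b_0-\mathcal N(h)+C(\chi_l+1).\tag{29}$$

2\) Let $\phi(c)=(T-c)\sqrt{1+c^2}$. For deterministic $h$,
$$\mathbb E[\mathcal N(h)-h\mathcal B(h)/b_0]=KT^{-2}\,\mathbb E\,G(xhT^2/b_0),$$
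where
$$G(k)=\frac1T\int_0^T\Big(c^2\mathbf 1\{\phi(c)<k\}-\frac{kc}{\sqrt{1+c^2}}\mathbf 1\{\phi(c)\ge k\}\Big)dc.$$
We claim that $G(k)\gtrsim k/T+k^2/T^2$ for $0<k\lesssim T^2$. If $\phi<k$ everywhere, then $G(k)=T^2/3$ and the claim holds. Otherwise, let $c_*$ be the largest solution of $\phi(c_*)=k$, and put $u=T-c_*\ge k/\rho$. Then
$$TG(k)\ge\frac{T^3-c_*^3}3-k\big(\sqrt{1+c_*^2}-1\big)=u\Big(\frac{u(T+2c_*)}3+\sqrt{1+c_*^2}-1\Big).$$
Either $c_*\ge T/2$ or $u\ge3/2$. In both cases the right side is $\gtrsim T(u^2+u)$, which proves the claim. Writing $h=vL$ and using (2), we obtain
$$\mathbb E[\mathcal N(h)-h\mathcal B(h)/b_0]\gtrsim h/T+h^2/K\ge\Phi(v-1).\tag{30}$$

3\) For independent copies $(s_i,Y_i)$ of a pair $(s,Y)$, symmetrization and Doob's inequality give
$$\mathbb E\sup_{h\le h_1}\Big|\sum_{i\in\Omega}\big(Y_i\mathbf 1\{s_i<h\}-\mathbb E[Y\mathbf 1\{s<h\}]\big)\Big|^2\le16K\,\mathbb E[Y^2\mathbf 1\{s<h_1\}].\tag{31}$$
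Thus $|\mathcal B-\mathbb E\mathcal B|\lesssim\sqrt K$ uniformly, which contributes $O(h/\sqrt K)=O(\sqrt h)$ to (29). Apply (31) to $\mathcal N$ with $h_1=2^kL$ and use (14). Chebyshev's inequality, summed over $k\ge0$, gives
$$|\mathcal N(vL)-\mathbb E\mathcal N(vL)|\lesssim\sqrt L(1+v)^{2/3}\quad\text{for all }v.$$
At the false step above, $\chi_l\lesssim\Phi\sqrt{1+v}$. Hence (29) and (30) give
$$0\le f/2\le-\Phi(v-1)/C+C\Phi(1+v)^{2/3}.$$
It follows that $v\lesssim1$, $f\lesssim\Phi$ and $l\lesssim L$. By Lemma 2, every false selection after step zero with $R\ne\emptyset$ occurs at an early step. So there are only $O(\Phi)=o(K)$ such selections, and the support is covered before step $2K$. ∎

## Appendix E: Proof of Theorem 2(a)

Since $T$ is bounded, a bounded key forces $c_i=T-o(1)$. For fixed $h$,
$$K\,\mathrm P\{s_i<h\}=\frac{KTh}{b_0\rho}+o(1)=\lambda h+o(1).$$
The keys are independent, so their counting function converges to a Poisson process $\mathcal P$ of rate $\lambda$.

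During any fixed number of steps, $E_i$ and $\Delta$ tend to zero and $b/b_0\to1$. By (6) and (8), all selected atoms have $c_i=T-o(1)$. Hence (3) gives $n=l+T^{-2}+o(1)$. With probability tending to one, no key lies within $o(1)$ of any of the points $l+1+T^{-2}$. Lemma 3 then says that step $l$ selects a true atom with key below $l+1+T^{-2}$ if one remains, and a false atom otherwise.

In the limit, the number $f_k$ of false atoms among the first $k$ selections therefore obeys
$$f_0=0,\qquad f_k=\max\{f_{k-1},\ k-\mathcal P(k+T^{-2})\}.$$
Here $L$ is bounded, so the time of the last false selection is tight by Theorem 1. Thus $F\Rightarrow\max_{k\ge0}(k-\mathcal P(k+T^{-2}))_+$.

The walk $k-\mathcal P(k+T^{-2})$ starts at $-\mathcal P(T^{-2})$, has negative drift, and rises by at most one per step. Its probability $\eta<1$ of ever rising by one level satisfies $\eta=\mathbb E\eta^{\mathcal P(1)}=e^{-\lambda(1-\eta)}$. It reaches level $k\ge1$ with probability
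$$\mathbb E\,\eta^{k+\mathcal P(T^{-2})}=\eta^ke^{-\lambda(1-\eta)/T^2}=\eta^{k+1/T^2}.\qquad∎$$

## Appendix F: Proofs of Theorems 2(b) and 3

In both cases $\Phi\to\infty$. We consider the regular steps $l\le C_1L$, which are early, and write $v=n/L\lesssim1$. For large $C_1$, they contain all false selections after step zero, by Theorem 1. By (28), $v$ passes any prescribed value among them if $C_1$ is large enough.

*1) The selected atoms.* On these steps, $f,\chi_l,\Delta\lesssim\Phi$ and $b=b_0+O(\sqrt K+L)$. Put $h=nb_0/b$, so that $h=n+O(\Phi)$.

By (14), a true atom with key $O(L)$ has $\min\{c_i,T-c_i\}\lesssim TL/K$. Call it *upper* if $c_i>T/2$ and *lower* otherwise. Upper atoms have $\gamma_i=1/x_i+o(1)$. The sum of $c_i^2/T^2$ over lower atoms is $O(L^3/K^2)=o(\Phi)$, and so is its mean.

If $T$ is bounded, there are no lower atoms, so $n\asymp l+1$ and $\chi_l/\sqrt n\lesssim\sqrt\kappa=o(\Phi)$. If $T\to\infty$, then (28) gives $\chi_l/\sqrt n\lesssim1+\kappa=o(\Phi)$. In both cases $E_i=O(\Phi Z_i)+o(\Phi)$. Moreover, (3) and (8) give
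$$n=f+\sum_{i\in S\cap\Omega}c_i^2/T^2+o(\Phi).\tag{32}$$

Since $b$ and $\Delta/n$ are nonincreasing and $n$ is nondecreasing, (6) shows that every true atom selected at an earlier regular step has
$$s_i\le(h-\gamma_i\Delta)_++C\Phi Z_i^*+o(\Phi).\tag{33}$$
Call a false selection *typical* if $X_j\le1+\xi$. At such a selection, (7) gives
$$s_i\ge h-\gamma_i\Delta-C\Phi Z_i-o(\Phi)\quad\text{for all }i\in R.\tag{34}$$
By (8), selected false atoms lie in the $\mathcal F$-measurable set $\{j:1-c_j/T\le C\Phi/K\}$, whose mean size is $O(N\Phi/K)$. By Lemma 1(c), only $o(\Phi)$ false selections are not typical. To bound $F$ from above, it therefore suffices to bound $f$ at typical ones.

*2) Counting keys.* Define
$$\mathcal N(h,d)=\sum_{i\in\Omega}\frac{c_i^2}{T^2}\mathbf 1\{s_i<h-d/x_i\},\qquad B_K(v)=\frac{\mathbb E\mathcal N(vL)-\mathcal N(vL)}{\sqrt L}.$$
We claim that, uniformly in $0\le h\lesssim L$ and $0\le d\lesssim\Phi$,
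$$\mathcal N(h,d)=\lambda\,\mathbb E(xh-d)_+-\sqrt L\,B_K(h/L)+o(\Phi).\tag{35}$$
Given $x$, the upper atoms counted have $c\in(c_*,T]$, where $\phi(c_*)=k=(xh-d)_+T^2/b_0$. Their mean contribution is
$$\frac K{T^3}\int_{c_*}^Tc^2dc=\frac{Kk}{T^2}\cdot\frac{c_*+(T-c_*)^2/(3T)}{\sqrt{1+c_*^2}}=\lambda(xh-d)_++O\Big(\frac{L^3}{K^2}+\frac{L^2}{KT^2}\Big).$$
The error is $o(\Phi)$ by (2).

Since $|\phi'|\asymp T$ near $T$, an interval of length $u$ contains $O(u)$ upper keys on average. Fix $\zeta>0$. For $|h-h'|\lesssim\Phi$, Bernstein's inequality shows that the upper part of $\mathcal N(h,d)-\mathcal N(h',0)$ deviates from its mean by more than $\zeta\Phi$ with probability at most $2e^{-\Phi/C}$. A grid of mesh $\zeta\Phi$ in these parameters has $O(m)$ points, and $m\le\Phi$. A union bound and monotonicity prove (35). The same argument shows that every interval of length $O(\Phi)$ contains $O(\Phi)$ upper keys.

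If $T$ is bounded, then $\sqrt L B_K=O(\sqrt L)=o(\Phi)$ by (31). If $T\to\infty$, the weights $c_i^2/T^2$ tend to one on upper atoms and to zero on lower atoms. By (31), we may replace them by these limits in $B_K$. Recall that for $K$ independent uniform variables, $L^{-1/2}(\#\{U_i\le vL/K\}-vL)\Rightarrow B(v)$ locally uniformly when $L\to\infty$ and $L/K\to0$ [18]. The mean number of upper keys below $vL$ is $(1+o(1))vL$, so $B_K\Rightarrow B$. In this case also $h/L=v+o(1)$.

In either case, we may replace $B_K(h/L)$ by $B_K(v)$ when (35) is applied at a step.

*3) Two-sided estimate.* At a typical false selection, (34) shows that an unselected upper atom with $s_i<h-\Delta/x_i-\zeta\Phi$ has $Z_i\gtrsim\zeta$ and $|s_i-n|\lesssim\Phi$. Cover the possible keys by $O(m)$ intervals of length $\Phi$. By the second claim of Lemma 1(d), there are $o(\Phi)$ such atoms. Letting $\zeta\to0$ and using (32) and (35), we obtain
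$$f\le n-\lambda\,\mathbb E_x(xh-\Delta)_++\sqrt L\,B_K(v)+o(\Phi).\tag{36}$$
Here $\mathbb E_x$ averages over $x$ with $h$ and $\Delta$ held fixed.

Conversely, fix $v>0$ and take the first step with $n\ge vL$. By (32), $n=vL+o(\Phi)$. Suppose $\Delta\le h/2$ at this step. By (33), an upper atom selected at a regular step with $s_i>h-\Delta/x_i+\zeta\Phi$ has $Z_i^*\gtrsim\zeta$ and $|s_i-vL|\lesssim\Phi$. By the first claim of Lemma 1(d), there are $o(\Phi)$ such atoms. Hence the reverse of (36) holds at this step.

Note that $\mathbb E_x(xh-\Delta)_+\ge h-\Delta$, with equality when $\Delta\le h/2$.

*4) Bounded bias.* Here $L\asymp\Phi\asymp\kappa$ and $h=n+o(\kappa)$. Also, $A^2\lesssim K=o(t^2V)$. By (5) and (20),
$$\|\mathbf r\|\sim\frac{b_0}{T\sqrt n},\qquad \Delta\sim\frac{\sqrt{\kappa n}}{\lambda}.$$
Thus (36) gives
$$f\le\sqrt{\kappa n}-n/\rho+o(\kappa)\le\rho\kappa/4+o(\kappa).$$
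The maximum is attained at $n=\rho^2\kappa/4$. There $\Delta/h=2/(\rho+1)+o(1)<1/2$, so the reverse inequality applies. This proves Theorem 2(b).

*5) Diverging bias.* Define
$$\mathcal A(h')=T^2\sum_{i\in\Omega}\bar\alpha_i^2\mathbf 1\{s_i\ge h'\}.$$
Fix $v>0$ and take a deterministic $h'\sim vL$. Given $x$, put $w=xh'T/K$, so that $w=o(T)$ and $w\to xvd_2/d_1$. Up to factors $1+o(1)$ in $w$, the event $s_i<h'$ consists of the two pieces $T-c_i<w$ and $\sqrt{1+c_i^2}<w$. Integrating $c/\sqrt{1+c^2}$ over these pieces, and $1/(1+c^2)$ over their complement, gives
$$1-\frac{\mathbb E\mathcal B(h')}{b_0}=\frac{\beta d_2v+\mathbb E[x(d_2xv-d_1)_+]+o(1)}{m},\qquad \mathbb E\mathcal A(h')=\frac{K^2}{h'}(\Gamma(v)+o(1)).\tag{37}$$

The fluctuations of $\mathcal B/b_0$ are $O(K^{-1/2})=o(1/m)$. Each term of $\mathcal A(h')$ is at most $(b_0/h')^2$, so its variance is $O(K^4/h'^3)=o((K^2/h')^2)$. Thus (37) also holds without expectations on $\mathcal A$ and $\mathcal B$. By monotonicity, it holds uniformly for $v$ in compact subsets of $(0,\infty)$.

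By (33), at every step considered,
$$b\ge\mathcal B(n+C\Phi)-O(1),\qquad T^2A^2\ge(1-o(1))\mathcal A(n+C\Phi)-O(1).$$
The $O(1)$ terms account for the atom chosen at step zero, which has $\alpha_i\lesssim1/T$. At typical false selections, (34) gives the matching upper bounds with $n-C\Phi$. Also, (5) and (20) give $T^2\|\mathbf r\|^2\sim T^2A^2+K^2/n$. Since $\Phi=o(L)$, we conclude that
$$\frac{h-n}{\Phi}\le H(v)-d_1v+o(1),\qquad \frac\Delta\Phi\ge\sqrt{pv(1+\Gamma(v))}-o(1),\tag{38}$$
with equality at typical false selections.

Now $n-\lambda(h-\Delta)=\Delta-(h-n)-\Phi d_1v+o(\Phi)$. Put
$$Y_K(v)=\sqrt{1-p}\,B_K(v)+\sqrt{pv(1+\Gamma(v))}-H(v).$$
By (36) and (38), $f/\Phi\le Y_K(v)+o(1)$ at typical false selections. This remains uniform as $v\to0$, because $h-n\ge-o(\Phi)$ and $\Delta\lesssim\Phi\sqrt v$. For fixed $v>0$ we have $\Delta=o(h)$, so the reverse of (36) and (38) give $F/\Phi\ge Y_K(v)-o(1)$.

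Consequently, for a large constant $v_1$ and every finite set $I\subset(0,\infty)$,
$$\max_{v\in I}Y_K(v)-o(1)\le F/\Phi\le\sup_{v\le v_1}Y_K(v)+o(1).$$
The process $Y_K$ converges in law, locally uniformly, to the continuous process in (9), which tends to $-\infty$. Letting $I$ increase to a dense set and $\zeta_0\to0$ proves Theorem 3. ∎

## Appendix G: Proof of Theorem 4

While $R\ne\emptyset$, Lemma 2 gives $\psi\gtrsim\|\mathbf r\|/\sqrt K$. Since $\mathcal Q=o(K^{-1/2})$, the algorithm does not stop.

Consider step $K+F$. If $\sigma=0$, then $\mathbf r=\mathbf 0$ and the algorithm stops. Otherwise, $V\gtrsim KT^2$, $\|\mathbf r\|\ge(1-o(1))\alpha_0$ by (20), and $tV=\epsilon_0-\alpha_0\mathbf q^\top\mathbf w_0$ by (18). Apply Markov's inequality to the atoms in $\Omega$, and (17) to each of the $F=o(K)$ false atoms. This gives
$$\sum_{j\in S}(\mathbf w_j^\top\mathbf w_0)^2\lesssim K/M+F\theta^2=o(\delta^2).$$
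Hence $|\mathbf q^\top\mathbf w_0|=o(\delta\sqrt V)$, and (10) yields $T|t|=o(\theta\|\mathbf r\|)$. By (19), $\|\mathbf P_S^\perp\mathbf a_j\|\ge1-o(1)$. Lemma 1(a) now gives
$$\psi\le(2-\nu'+o(1))\sqrt{\log N/M}\,\|\mathbf r\|\le\mathcal Q\|\mathbf r\|,$$
so the algorithm stops.

Finally, (19) gives $1/T\lesssim\|\mathbf P_S^\perp\mathbf D_i\|\le1$ for $i\notin S$ at every step. Thus $\psi/T\lesssim\|\mathbf D^\top\mathbf r\|_\infty\le\psi$. If $T^2K\log N=o(M)$, then $\mathcal Q=o(1/(T\sqrt K))$, and both parts of the argument apply to the rule of [1]. ∎
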